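# The Hanson–Wright Inequality in Nearly-Linear Time via Signed Permutations and Hadamard Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many sketching guarantees follow from one property of a matrix with independent entries: every quadratic form in its entries obeys the Hanson–Wright inequality. Song, Xu and Zhang [SXZ] apply this inequality to the array of product signs $\sigma_1(i)\sigma_2(j)$, which can be multiplied by a vector in linear time. That array does not obey the inequality, and we show that the guarantee stated for their TensorSparse transform is false. This leaves the question of whether any fast matrix obeys it.

We settle the question up to logarithmic factors. We construct a random $d\times d$ matrix whose $d^2$ entries satisfy the Hanson–Wright inequality with an absolute constant, for all quadratic forms and all moments up to $t$. It can be applied to a vector in time $\widetilde O(d+t)$, and in time $O(d\log d)$ if $t\le d^{1-\Omega(1)}$. The best earlier bound we know of is $\widetilde O(dt)$. We also prove that linear circuits need size $\Omega(d+t/\log d)$ for $t$ up to a small multiple of $d^2$. As an application, we obtain a nearly-linear time sketch for tensor products with the same number of rows as the dense Gaussian Khatri–Rao sketch.

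## 1 Introduction

A long line of work speeds up randomized algorithms by replacing a dense random matrix with a structured one [AC09, AL09, KW11, Pag13, KN14, AKK+20]. Each replacement comes with its own analysis. For dense matrices, one tool does most of the work. If $\Sigma$ has independent Gaussian or sign entries, the Hanson–Wright inequality [HW71, RV13] says that every linear operator $Q$ on $\mathbb R^{d\times d}$ satisfies

$$\|\langle \Sigma,Q\Sigma\rangle-\operatorname{tr}[Q]\|_{L_q}\le C(\sqrt q\,\|Q\|_F+q\|Q\|). \tag{1}$$

Using (1) with $q=\log(1/\delta)$ gives a guarantee that fails with probability at most $\delta$.

As an example, consider sketching a tensor product $u\otimes v$. The TensorSparse transform of [SXZ] gives coordinate $(i,j)$ the sign $\Sigma_{ij}=\sigma_1(i)\sigma_2(j)$, so that signed sums such as $u^\top\Sigma v$ are cheap. Its analysis treats these signs as highly independent and applies (1) to them. However, the four signs at the corners of any rectangle multiply to one, and (1) fails. Adding more rank-one terms does not help, because (1) forces rank $\Omega(d)$ (Remark 5.3). The argument therefore calls for an object that is not obviously available:

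> *Can a random matrix be applied in nearly-linear time, while all $d^2$ of its entries jointly obey the Hanson–Wright inequality to high order?*

There is reason for doubt. Such a matrix is described by $\widetilde O(d)$ parameters, but it must imitate $d^2$ independent variables against forms of rank up to $d^2$, with exponentially small failure probability.

We show that the answer is yes. The number of moments can be as large as the running time, up to logarithmic factors, and it cannot be larger.

### 1.1 Related Work

**Limited Independence and Designs.** Signs that are $O(t)$-wise independent satisfy (1) for $q\le t$. We know of no nearly-linear time algorithm for multiplying such a matrix by a real vector. Haar orthogonal matrices, scaled by $\sqrt d$, satisfy (1) by concentration of measure [Ada15]. Kac's walk on $SO(d)$ has spectral gap $\Theta(1/d)$ [Mas03], so $O(dt\log d)$ plane rotations reproduce the relevant moments closely enough. This is the source of the bound $\widetilde O(dt)$. Trapdoored matrices [VZ25] imitate dense random matrices against efficient tests, under computational assumptions. Our result is unconditional.

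**Fast Johnson–Lindenstrauss Transforms.** The transforms of [AC09, AL09, KW11, AR14, JPS+22] control $\|\Sigma x\|_2^2$, which is a special family of quadratic forms. Cherapanamjeri and Nelson [CN22] control averages of Lipschitz functions of the coordinates of $\Sigma x$. Chiclana [Chi26] uses randomly permuted orthogonal products to obtain optimal row counts in a range of parameters. In all these statistics, the rows of $\Sigma$ meet a common vector $x$. Inequality (1) also covers rows that meet different vectors, and arbitrary interactions between rows.

Several of our ingredients come from this literature. Iterating randomized Hadamard transforms is an idea of Ailon and Liberty [AL09]. Handling large coordinates by a restricted isometry and small ones by random signs follows Krahmer and Ward [KW11]. Decoupling and Gaussian linearization are used as in [RV13].

**Sketches for Tensor Products.** Let $p=\log(1/\delta)$. With dense independent factors, the Khatri–Rao sketch needs $\Theta(\varepsilon^{-2}p+\varepsilon^{-1}p^2)$ rows [AKK+20, Appendix A], and each row costs $\Theta(d)$ time. Its fast counterpart TensorSRHT [AKK+20] works with $\widetilde O(\varepsilon^{-2}p^2)$ rows, once a good set of sampled rows has been fixed [BKW21].

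## 2 Our Results

### 2.1 Fast Matrices that Obey the Hanson–Wright Inequality

Our matrix is a product of a few rounds. Each round consists of random signed permutations, random signs and fixed fast orthogonal matrices.

The analysis starts from an observation about a random signed permutation. Up to the $q$-th moment, a linear function of it behaves like a Gaussian, except for the contribution of roughly $q$ of its rows. We multiply the permutation on the right by a transform that leaves little mass in any $q$ directions. This shrinks the exceptional contribution by a factor of about $\sqrt{q/d}$.

What remains is a linear function of the matrix built in earlier rounds, with much smaller coefficients. So each round contracts the excess over the Gaussian bound. For a quadratic form, we decouple and use the observation twice. The remainder is again a smaller instance of the original problem.

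**Theorem 2.1** (Informal version of Theorem 4.8). *For all $d$ and $t$, there is a random matrix $\Sigma\in\mathbb R^{d\times d}$ that satisfies (1), with an absolute constant, for all $Q$ and all $2\le q\le t$. It can be applied to a vector in time $\widetilde O(d+t)$. If $t\le d^{1-\Omega(1)}$, the time is $O(d\log d)$.*

**Theorem 2.2** (Informal version of Theorem 5.1). *For $t\le cd^2$, any such matrix needs linear circuits of size $\Omega(d+t/\log d)$.*

### 2.2 Consequences for Tensor Products

The gap in the analysis of TensorSparse affects its conclusion.

**Theorem 2.3** (Informal version of Theorem 5.2). *TensorSparse with $b$ buckets per block needs column sparsity $\Omega(\varepsilon^{-1}\log^2(1/\delta)/\log^2(2b))$. In particular, Lemma 4.9 and Theorem 4.10 of [SXZ] are false as stated.*

Theorem 2.1 lets us run the dense analysis on a fast sketch. The resulting row count removes the logarithmic factors in [BKW21] and saves a further factor of $\min\{p,1/\varepsilon\}$.

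**Theorem 2.4** (Informal version of Theorem 6.1). *There is a Khatri–Rao sketch with $m=O(\varepsilon^{-2}p+\varepsilon^{-1}p^2)$ rows that can be applied to $u\otimes v$ in time $\widetilde O(d+m)$. Its output can be reduced to $O(\varepsilon^{-2}p)$ dimensions within the same time.*

**Roadmap.** Section 3 collects definitions and tools. Section 4 constructs the matrix and proves the main theorem. Section 5 contains the lower bounds. Section 6 gives applications to tensor sketches and to sketches that withstand adaptive queries.

## 3 Preliminaries

- Section 3.1 fixes notation.
- Section 3.2 defines the two properties we track.
- Section 3.3 states the probabilistic tools.

### 3.1 Notations

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Running time counts arithmetic operations and memory accesses. The notation $\widetilde O(f)$ means $f\cdot\log^{O(1)}f$.

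Matrices form a Euclidean space under $\langle X,Y\rangle=\operatorname{tr}[X^\top Y]$. For a linear operator $Q$ on this space, $\|Q\|$, $\|Q\|_F$ and $\operatorname{tr}[Q]$ are its spectral norm, Frobenius norm and trace. We write

$$h_q(Q):=\sqrt q\,\|Q\|_F+q\|Q\|.$$

For a random scalar, vector or matrix $Z$, $\|Z\|_{L_q}$ is the $L_q$ norm of its Euclidean (Frobenius) length. For a vector $x$, $[x]_r$ is the $\ell_2$ norm of its $r$ largest coordinates in absolute value.

Throughout, $N$ is a power of two, $\Lambda:=\log_2N$, and $H$ is the orthogonal $N\times N$ Walsh–Hadamard matrix. A *sign diagonal* is a diagonal matrix of independent uniform signs.

### 3.2 Subgaussian and Hanson–Wright Matrices

**Definition 3.1.** Let $\Sigma$ be a random matrix.

- It is *$(\alpha,t)$-subgaussian* if $\|\langle M,\Sigma\rangle\|_{L_q}\le\alpha\sqrt q\,\|M\|_F$ for all $M$ and all $2\le q\le t$.
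- It is *$(\beta,t)$-HW* if $\|\langle\Sigma,Q\Sigma\rangle-\operatorname{tr}[Q]\|_{L_q}\le\beta h_q(Q)$ for all $Q$ and all $2\le q\le t$.

It suffices to check symmetric $Q$, since symmetrizing increases neither norm. Both properties pass to submatrices. By conditioning, they also pass to $U\Sigma V$ whenever $U,V$ are orthogonal and $(U,V)$ is independent of $\Sigma$.

By Markov's inequality, a $(\beta,t)$-HW matrix satisfies

$$\Pr\big[|\langle\Sigma,Q\Sigma\rangle-\operatorname{tr}[Q]|>e\beta h_q(Q)\big]\le e^{-q}\qquad(2\le q\le t). \tag{2}$$

### 3.3 Probability Tools

**Fact 3.2** (Union bound). *Let $q\ge\Lambda$ and $r=\lfloor q/\Lambda\rfloor$, so that $r\ge q/(2\Lambda)$. For random variables $Y_J$ indexed by the nonempty sets $J\subseteq[N]$ of size at most $r$,*

$$\big\|\max_J|Y_J|\big\|_{L_q}\le2\max_J\|Y_J\|_{L_q}.$$

*Proof.* There are at most $N^r\le2^q$ such sets. Bound the maximum of the $q$-th powers by their sum. □

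**Fact 3.3.** *For independent uniform signs $\sigma_k$, vectors $x,y$ and an integer $r\ge2$,*

$$\Big\|\sum_k\sigma_kx_ky_k\Big\|_{L_r}\le2[x]_r\|y\|_2.$$

*Proof.* Apply Cauchy–Schwarz to the $r$ largest coordinates of $x$. Every other coordinate has magnitude at most $[x]_r/\sqrt r$, so Khintchine's inequality bounds the rest by $[x]_r\|y\|_2$. □

**Lemma 3.4** (Gaussian linearization). *Let $q\ge2$. Suppose a random vector $Z$ satisfies $\|\langle y,Z\rangle\|_{L_q}\le\alpha\sqrt q\,\|y\|_2$ for all $y$. Then every linear map $L$ satisfies*

$$\|LZ\|_{L_q}\le C\alpha(\|L\|_F+\sqrt q\,\|L\|).$$

*Proof.* Let $g$ be an independent standard Gaussian vector. Integrating in the two possible orders gives

$$c\sqrt q\,\|LZ\|_{L_q}\le\|\langle g,LZ\rangle\|_{L_q}\le\alpha\sqrt q\,\|L^\top g\|_{L_q}.$$

Gaussian concentration gives $\|L^\top g\|_{L_q}\le\|L\|_F+C\sqrt q\,\|L\|$. □

**Lemma 3.5** (Rudelson and Vershynin [RV08]). *Let $x_1,\dots,x_N\in[-1,1]^N$ and $2\le r\le N$. Let $x_i^J$ be the restriction of $x_i$ to the coordinates in $J$. For independent uniform signs $\sigma_i$,*

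$$\mathbb E\max_{|J|\le r}\Big\|\sum_i\sigma_ix_i^J(x_i^J)^\top\Big\|\le C\sqrt r\,\Lambda^2\max_{|J|\le r}\Big\|\sum_ix_i^J(x_i^J)^\top\Big\|^{1/2}.$$

## 4 Fast Hanson–Wright Matrices

This section proves the main theorem.

- Section 4.1 defines the matrix.
- Section 4.2 analyzes the transform that spreads out mass.
- Section 4.3 proves the inequality for signed permutations.
- Sections 4.4 and 4.5 prove the contraction for linear and quadratic forms.
- Section 4.6 combines the rounds.

### 4.1 Construction

**Definition 4.1.** An orthogonal $N\times N$ matrix $W$ is *$(r,\mu)$-spread* if every submatrix with at most $r$ rows and $r$ columns has spectral norm at most $\mu$.

A *random signed permutation* $R$ has entries $R_{k,\pi(k)}=\sigma_k$ and zeros elsewhere, where $\pi$ and the signs $\sigma_k$ are uniform and independent. For $J\subseteq[N]$, the matrix $R_J$ is $R$ with the rows outside $J$ set to zero.

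**Definition 4.2.** Fix an orthogonal matrix $W$. Let $\Sigma_0:=\sqrt N\cdot\mathrm{Id}$ and

$$\Sigma_{j+1}:=\Sigma_j\cdot RHR'\cdot DWD'.$$

Here $R,R'$ are random signed permutations and $D,D'$ are sign diagonals. All four are drawn independently in each round.

The matrix $\Sigma_j/\sqrt N$ is always orthogonal. Until Theorem 4.8, $t\ge\max\{2,\Lambda\}$ is an integer and $W$ is $(2t,\mu)$-spread.

### 4.2 Flattening

We call a random orthogonal matrix $F$ *$\nu$-flattening* if

$$\|UFY\|_{L_{2t}}\le\nu\|Y\|_F \tag{3}$$

for all fixed $Y$, and all fixed $U$ with $\|U\|\le1$ and $\operatorname{rank}(U)\le2t$. By conditioning, (3) also holds for random $U$ independent of $F$. In particular, $OF$ is $\nu$-flattening for every orthogonal $O$ independent of $F$.

**Lemma 4.3.** *The matrix $DWD'$ is $C\mu\Lambda$-flattening.*

*Proof.* Fix a unit vector $x$ and a set $J$ of size at most $2t$. Every unit vector $y$ supported on $J$ has $[W^\top y]_{2t}\le\mu$. So Fact 3.3 gives $\|\langle y,WD'x\rangle\|_{L_{2t}}\le2\mu$. Lemma 3.4, applied in $\mathbb R^J$ with $L=\mathrm{Id}$, gives

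$$\|(WD'x)^J\|_{L_{2t}}\le C\mu.$$

Any $2t$ coordinates can be covered by $2\Lambda$ sets of size at most $\lfloor2t/\Lambda\rfloor$. Hence Fact 3.2 gives $\|[WD'x]_{2t}\|_{L_{2t}}\le C\mu\Lambda$.

Now condition on $D'$ and apply Fact 3.3 to the signs of $D$. For every unit vector $y$, we get

$$\|\langle y,DWD'x\rangle\|_{L_{2t}}\le C\mu\Lambda.$$

Since $\|U\|_F\le\sqrt{2t}$, Lemma 3.4 yields $\|UDWD'x\|_{L_{2t}}\le C\mu\Lambda$. To obtain (3), sum the squared lengths over the columns of $Y$ and use the triangle inequality in $L_t$. □

### 4.3 An Inequality for Signed Permutations

For $q\ge2$, let $\bar q:=\max\{q,\Lambda\}$. Note that $\bar q\le\Lambda q$. In the next lemma, logarithmic factors appear only in the second term. This is why the final constant is absolute.

**Lemma 4.4.** *Let $R$ be a random signed permutation, and let $I\subseteq[N]$ have size at least $N/2$. Let $M$ be a random matrix determined by $R_{I^c}$ and by variables independent of $R$. For $q\ge2$,*

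$$\|\langle M,R_I\rangle\|_{L_q}\le C\sqrt{q/N}\,\|M\|_{L_q}+C\Lambda^2\max_{J\subseteq I,\ |J|\le\bar q}\|\langle M,R_J\rangle\|_{L_{\bar q}},$$

*where the maximum is over deterministic sets.*

*Proof.* Condition on $R_{I^c}$ and the independent variables. Then $M$ is fixed, and we may assume $M\ne0$. The matrix $R_I$ is a uniform signed bijection from $I$ to the $n=|I|$ unused columns.

Any $j$ prescribed positions are all occupied with probability at most $(n-j)!/n!\le(e/n)^j$. For numbers $y_{kl}\ge0$, expanding the product therefore gives

$$\mathbb E\prod_{k\in I}(1+y_{k,\pi(k)})\le\sum_{j\ge0}\frac1{j!}\Big(\frac en\sum_{k,l}y_{kl}\Big)^j\le\exp\Big(\frac6N\sum_{k,l}y_{kl}\Big). \tag{4}$$

Let $\lambda:=\|M\|_F/\sqrt{qN}$. Call an entry of $M$ *large* if its magnitude exceeds $\lambda$, and *small* otherwise. Let $K$ be the set of $k\in I$ for which $M_{k,\pi(k)}$ is large.

**Small entries.** Put $X:=\langle M,R_{I\setminus K}\rangle$. We have $\cosh z\le1+z^2$ for $|z|\le1$. Average over the signs, and apply (4) with $y_{kl}=M_{kl}^2/\lambda^2$ on the small entries and $y_{kl}=0$ elsewhere. This gives $\mathbb Ee^{\pm X/\lambda}\le e^{6q}$.

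Thus $\Pr[|X|>\lambda(6q+z)]\le2e^{-z}$ for $z\ge0$. The conditional $L_q$ norm of $X$ is therefore at most $C\lambda q=C\sqrt{q/N}\,\|M\|_F$.

**Large entries.** There are at most $qN$ large entries. Applying (4) to their indicators gives $\mathbb E2^{|K|}\le e^{6q}$, so

$$\Pr[|K|>10q\Lambda]\le e^{6q}N^{-10q}\le N^{-q}.$$

We always have $|\langle M,R_K\rangle|\le\sqrt N\|M\|_F$. So this event contributes at most $\|M\|_F/\sqrt N$ to the conditional $L_q$ norm.

Outside this event, $K$ splits into at most $20\Lambda^2$ sets of size at most $r=\lfloor\bar q/\Lambda\rfloor$. Hence

$$|\langle M,R_K\rangle|\le20\Lambda^2\max_{J\subseteq I,\ |J|\le r}|\langle M,R_J\rangle|.$$

Remove the conditioning, and bound the last maximum in $L_{\bar q}$ by Fact 3.2. □

### 4.4 Contraction for Linear Forms

Sections 4.4 and 4.5 concern three independent random matrices:

- $\Sigma$ is $(\alpha,2t)$-subgaussian with $\alpha\ge1$, and $\Sigma/\sqrt N$ is orthogonal;
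- $R$ is a random signed permutation;
- $F$ is $\nu$-flattening with $0<\nu\le1$.

Write $Z:=\Sigma RF$ and $Z_J:=\Sigma R_JF$.

We have $\langle M,Z_J\rangle=\langle\Sigma^\top MF^\top,R_J\rangle$ and $\|\Sigma^\top MF^\top\|_F=\sqrt N\|M\|_F$. So if $|I|\ge N/2$ and $M$ is determined by $\Sigma$, $F$ and $R_{I^c}$, Lemma 4.4 becomes

$$\|\langle M,Z_I\rangle\|_{L_q}\le C\sqrt q\,\|M\|_{L_q}+C\Lambda^2\max_{J\subseteq I,\ |J|\le\bar q}\|\langle M,Z_J\rangle\|_{L_{\bar q}}. \tag{5}$$

**Lemma 4.5.** *The following hold.*

1. *For every $J$, $Z_J$ is $(\alpha,2t)$-subgaussian.*
2. *If $|J|\le2t$, then $Z_J$ is $(\nu\alpha,2t)$-subgaussian.*
3. *$Z$ is $(C+C\Lambda^3\nu\alpha,\,2t)$-subgaussian.*

*Proof.* Fix $M$ and $2\le q\le2t$. We have $\langle M,Z_J\rangle=\langle MF^\top R_J^\top,\Sigma\rangle$. Conditioning on $R$ and $F$ gives

$$\|\langle M,Z_J\rangle\|_{L_q}\le\alpha\sqrt q\,\|R_JFM^\top\|_{L_q}.$$

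Part 1 follows from $\|R_JF\|\le1$. Part 2 follows from (3) with $U=R_J$. For Part 3, apply (5) with $I=[N]$, and use Part 2 together with $\bar q\le\min\{2t,\Lambda q\}$. □

### 4.5 Contraction for Quadratic Forms

Let $\mathbb E_\sigma$ denote the average over the signs of $R$, with everything else fixed.

**Lemma 4.6.** *Suppose also that $\Sigma$ is $(\beta,t)$-HW. Let $Q$ be symmetric and let $f:=\langle Z,QZ\rangle$. For $2\le q\le t$,*

$$\|f-\mathbb E_\sigma f\|_{L_q}\le C\big(\alpha+\Lambda^5\nu\alpha^2+\Lambda^5\sqrt\nu\,\beta\big)\,h_q(Q).$$

*Proof.* Note that $\bar q\le t$.

**Part 1. Decoupling.** Averaging over the signs keeps exactly the terms $\langle Z_{\{k\}},QZ_{\{k\}}\rangle$. If $I$ is a uniform subset of size $N/2$, then

$$f-\mathbb E_\sigma f=\sum_{k\ne l}\langle Z_{\{k\}},QZ_{\{l\}}\rangle=\frac{4(N-1)}N\,\mathbb E_I\langle Z_I,QZ_{I^c}\rangle.$$

It suffices to bound $\|\langle Z_I,QZ_{I^c}\rangle\|_{L_q}$ for each fixed $I$.

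**Part 2. Reduction to two small sets.** Apply (5) with $M=QZ_{I^c}$. Lemma 3.4 and Part 1 of Lemma 4.5 bound $\|M\|_{L_q}$, and we get

$$\|\langle Z_I,QZ_{I^c}\rangle\|_{L_q}\le C\alpha h_q(Q)+C\Lambda^2\max_{J\subseteq I,\ |J|\le\bar q}\|\langle Z_J,QZ_{I^c}\rangle\|_{L_{\bar q}}. \tag{6}$$

For each such $J$, the matrix $QZ_J$ is determined by $\Sigma$, $F$ and $R_I$. Apply (5) again, now with the set $I^c$, the exponent $\bar q$ and $M=QZ_J$. Lemma 3.4 and Part 2 of Lemma 4.5 give

$$\|\langle Z_J,QZ_{I^c}\rangle\|_{L_{\bar q}}\le C\nu\alpha h_{\bar q}(Q)+C\Lambda^2\max_{K\subseteq I^c,\ |K|\le\bar q}\|\langle Z_J,QZ_K\rangle\|_{L_{\bar q}}. \tag{7}$$

Fix such $J$ and $K$, which are disjoint. Let $\rho:=\lceil\bar q/\nu\rceil$. Split $Q=Q_1+Q_2$, where $Q_1$ keeps the $\rho$ eigenvalues of largest magnitude, or all of them if there are fewer. Then

$$\|Q_2\|\le\|Q\|_F/\sqrt\rho\le\sqrt{\nu/\bar q}\,\|Q\|_F. \tag{8}$$

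**Part 3. The large eigenvalues.** Let $P$ be the orthogonal projection onto the range of $Q_1$. Since $2\bar q\le2t$, Lemma 3.4 and Part 2 of Lemma 4.5 give

$$\|PZ_J\|_{L_{2\bar q}}\le C\nu\alpha(\sqrt\rho+\sqrt{2\bar q})\le C\alpha\sqrt{\nu\bar q}.$$

The same bound holds for $K$. By Cauchy–Schwarz,

$$\|\langle Z_J,Q_1Z_K\rangle\|_{L_{\bar q}}\le C\nu\alpha^2\bar q\,\|Q\|. \tag{9}$$

**Part 4. The small eigenvalues.** Condition on $R$ and $F$. Define the contraction $T_J(X):=XR_JF$, and define $T_K$ likewise. Then

$$\langle Z_J,Q_2Z_K\rangle=\langle\Sigma,Q'\Sigma\rangle,\qquad\text{where }Q':=T_J^\top Q_2T_K.$$

We need three properties of $Q'$.

- Since $J$ and $K$ are disjoint, $R_J^\top R_K=0$. So $T_KT_J^\top=0$, and $\operatorname{tr}[Q']=0$.
- We have $\|Q'\|\le\|Q_2\|$.
- Let $M_1,M_2,\dots$ be the images under $Q_2$ of an orthonormal basis, and let $Y:=[M_1^\top\ M_2^\top\ \cdots]$. Then $\|Q'\|_F\le\|T_J^\top Q_2\|_F=\|R_JFY\|_F$. The matrix $Y$ is deterministic, and $\|Y\|_F\le\|Q\|_F$.

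Apply the HW property of $\Sigma$ to $Q'$, then average over $R$ and $F$. By (3) and (8),

$$\|\langle Z_J,Q_2Z_K\rangle\|_{L_{\bar q}}\le\beta\big(\sqrt{\bar q}\,\nu\|Q\|_F+\bar q\|Q_2\|\big)\le2\beta\sqrt\nu\,h_{\bar q}(Q). \tag{10}$$

Substitute (9) and (10) into (7), and (7) into (6). The lemma follows because $h_{\bar q}(Q)\le\Lambda h_q(Q)$. □

### 4.6 Main Result

**Theorem 4.7.** *There are absolute constants $C$ and $N_0$ such that the following holds. Let $N\ge N_0$ and $t\ge\Lambda$, and let $W$ be $(2t,\mu)$-spread with $\mu\le\Lambda^{-24}$. Put $\ell:=\lceil8\log N/\log(1/\mu)\rceil$. Then $\Sigma_{2\ell}$ is $(C,t)$-HW.*

*Proof.* Write $F=DWD'$. By Lemma 4.3, it is $\nu$-flattening with $\nu=C\mu\Lambda$. Put $\gamma:=\mu^{1/4}$, so that $\gamma^\ell\le N^{-2}$.

We have $\Lambda^5\sqrt\nu\le C\Lambda^{-1/2}\gamma$. So for $N_0$ large enough, $\gamma\le1/2$, and every coefficient $C\Lambda^3\nu$, $C\Lambda^5\nu$ or $C\Lambda^5\sqrt\nu$ arising below is at most $\gamma$.

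Let $\alpha_j\ge1$ and $\beta_j$ be the least constants for which $\Sigma_j$ is $(\alpha_j,2t)$-subgaussian and $(\beta_j,t)$-HW. Since $\|\Sigma_j\|_F=N$, we always have $\alpha_j\le N$ and $\beta_j\le N^2$.

**Linear forms.** Apply Part 3 of Lemma 4.5 to the triple $(\Sigma_jRH,\ R',\ F)$. It gives $\alpha_{j+1}\le C+\gamma\alpha_j$. Hence $\alpha_j\le C$ for all $j\ge\ell$.

**Quadratic forms.** Let $j\ge\ell$ and $f:=\langle\Sigma_{j+1},Q\Sigma_{j+1}\rangle$, with $Q$ symmetric. Let $\sigma$ and $\sigma'$ be the signs of $R$ and $R'$.

Fix everything except $\sigma$ and $\sigma'$. Each entry of $RHR'$ is $\pm N^{-1/2}$ times a random row sign times a random column sign. So these entries are uncorrelated and have variance $1/N$. The map $X\mapsto\Sigma_jXF$ is $\sqrt N$ times an isometry. Therefore $\mathbb E_\sigma\mathbb E_{\sigma'}f=\operatorname{tr}[Q]$ exactly, and

$$f-\operatorname{tr}[Q]=(f-\mathbb E_\sigma f)+\mathbb E_\sigma(f-\mathbb E_{\sigma'}f).$$

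Bound the first term by Lemma 4.6 for the triple $(\Sigma_j,\ R,\ HR'F)$. Bound the second by Jensen's inequality and Lemma 4.6 for the triple $(\Sigma_jRH,\ R',\ F)$. Together they give $\beta_{j+1}\le C+\gamma\beta_j$. After $\ell$ further rounds, $\beta_{2\ell}\le C$. □

It remains to choose a spread matrix that can be applied quickly.

**Theorem 4.8** (Formal version of Theorem 2.1). *For all integers $d,t\ge2$, there is a $(C,t)$-HW random matrix $\Sigma\in\mathbb R^{d\times d}$ such that $\Sigma x$ and $\Sigma^\top x$ can be computed in time*

$$O\big((d+t\log^{54}t)\log^2(d+t)\big).$$

*For fixed $\eta>0$ and $t\le d^{1-\eta}$, the time is $O(d\log d)$. The constant $C$ is absolute and does not depend on $\eta$.*

*Proof.* Let $N$ be the least power of two with $N\ge\max\{d,N_0\}$ and $N\ge\max\{t,\Lambda\}\cdot\Lambda^{54}$. Then $N=O(d+t\log^{54}t)$. Replace $t$ by $\max\{t,\Lambda\}$.

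Let $D_0$ be a sign diagonal and put $W:=HD_0H$. Then $W=\frac1N\sum_i\sigma_ix_ix_i^\top$, where the $x_i\in\{\pm1\}^N$ are the columns of $\sqrt NH$. These columns satisfy $\sum_ix_ix_i^\top=N\cdot\mathrm{Id}$.

Every $2t\times2t$ submatrix lies in a principal submatrix of size at most $4t$. By Lemma 3.5 and Markov's inequality, at least $99\%$ of the choices of $D_0$ make $W$ a $(2t,\mu)$-spread matrix with

$$\mu=C\Lambda^2\sqrt{t/N}\le\min\{\Lambda^{-24},\,(t/N)^{1/4}\},$$

after enlarging $N_0$ if necessary. Fix one such $D_0$.

Theorem 4.7 applies with $\ell=O(\log N/\log(N/t))$. Let $\Sigma$ be the upper left $d\times d$ submatrix of $\Sigma_{2\ell}$. Each round costs $O(N\log N)$ time. We always have $\ell=O(\log N)$. If $t\le d^{1-\eta}$, then $N=O(d)$ and $\ell=O(1)$, with constants depending on $\eta$. □

**Remark 4.9.** For $t\le\sqrt N/(2\Lambda^{24})$, one can take $W=H$, which is $(2t,2t/\sqrt N)$-spread. The distribution is then fully explicit. For larger $t$, the vector of signs in $D_0$ is fixed once and serves all $Q$. A random choice is good with probability $0.99$, but we do not know how to certify it efficiently. The restricted isometries in [KW11, BKW21] have the same status.

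## 5 Lower Bounds

- Section 5.1 shows that Theorem 4.8 is optimal up to logarithmic factors.
- Section 5.2 gives the counterexample for TensorSparse.

### 5.1 The Cost of $t$ Moments

A *linear circuit* has $d$ inputs and $s$ gates. Each gate computes a real linear combination of two earlier values, and $d$ of the values are designated as outputs. Its *size* is $s+d$. The coefficients are unrestricted.

We use the following bound [War68, PR93]. For $n\ge2$, a family of $k$ real polynomials of degree at most $\Delta$ in $n$ variables takes at most $(C\Delta k)^n$ sign patterns in $\{-1,0,1\}^k$.

**Theorem 5.1** (Formal version of Theorem 2.2). *For every $\beta\ge1$ there is $c_\beta>0$ with the following property. Let $2\le t\le c_\beta d^2$, and let $\Sigma\in\mathbb R^{d\times d}$ be $(\beta,t)$-HW. If $\Sigma$ is almost surely computed by some linear circuit with $s$ gates, then $s+d\ge c_\beta t/\log d$.*

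*Proof.* We show that $\Sigma$ must take many sign patterns. Taking $Q(X)=\langle M,X\rangle M$ gives

$$\|\langle M,\Sigma\rangle^2\|_{L_q}\le3\beta q\|M\|_F^2\qquad(2\le q\le t). \tag{11}$$

For small $c_\beta$, the dimension $d$ is large. So taking $Q=\mathrm{Id}$ gives $\mathbb E\|\Sigma\|_F^2\ge d^2/2$.

Let $\xi$ be a uniformly chosen entry of $\Sigma$. Then $\mathbb E\xi^2\ge1/2$, and (11) gives $\mathbb E\xi^4\le36\beta^2$. By Hölder's inequality,

$$\mathbb E|\xi|\ge\frac{(\mathbb E\xi^2)^{3/2}}{(\mathbb E\xi^4)^{1/2}}\ge\frac1{17\beta}.$$

Let $\mathcal P$ be the set of sign patterns of matrices computed with $s$ gates. The inner product of $\Sigma$ with its own sign pattern is $\sum_{i,j}|\Sigma_{ij}|$. By Jensen's inequality and (11),

$$\Big(\frac{d^2}{17\beta}\Big)^{2t}\le\mathbb E\Big(\sum_{i,j}|\Sigma_{ij}|\Big)^{2t}\le\sum_{P\in\mathcal P}\mathbb E\langle P,\Sigma\rangle^{2t}\le|\mathcal P|\,(3\beta td^2)^t.$$

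For small $c_\beta$, this gives $|\mathcal P|\ge2^t$.

For the upper bound on $|\mathcal P|$, we may assume $1\le s\le d^2$. There are at most $(s+d)^{2s+d}$ wirings. For each wiring, the $d^2$ entries are polynomials of degree at most $s$ in the $2s$ coefficients. Hence $\log|\mathcal P|=O((s+d)\log d)$, and the theorem follows. □

### 5.2 Product Signs Need Quadratic Sparsity

TensorSparse [SXZ, Definition 4.6] has $s$ blocks of $b$ buckets. In block $\tau$, coordinate $(i,j)$ goes to bucket $h_1(i,\tau)+h_2(j,\tau)\bmod b$ with coefficient $\sigma_1(i,\tau)\sigma_2(j,\tau)/\sqrt s$. We take all four functions fully random, which meets the independence requirement of that definition.

**Theorem 5.2** (Formal version of Theorem 2.3). *Let $S$ be this matrix, let $2\le k\le d$, and let $u:=(e_1+\dots+e_k)/\sqrt k$. If $s<(k^2-2)/(2\varepsilon)$, then*

$$\Pr\big[\,|\|S(u\otimes u)\|_2^2-1|>\varepsilon\,\big]\ge(2b)^{-2k}.$$

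*Proof.* Write $\|S(u\otimes u)\|_2^2=\frac1s\sum_\tau Y_\tau$, with one term per block. The $Y_\tau$ are independent and nonnegative, and each has mean one.

With probability at least $(2b)^{-2k}$, all four functions are constant on $[k]\times\{1\}$. In that case $Y_1=k^2$. With probability at least $1/2$, we have $Y_1\le2$.

Condition on $Y_2,\dots,Y_s$. The values of the squared norm on these two events differ by more than $2\varepsilon$. So at least one of the events lies entirely inside the failure event. □

Taking $k=\lfloor\log(1/\delta)/(3\log(2b))\rfloor$ gives Theorem 2.3, provided $2\le k\le d$. The parameters in [SXZ] are $b=1/\varepsilon$ and $s=O(\varepsilon^{-1}\log(1/\delta))$. They fail once $d\ge\log(1/\delta)\ge C\log^2(2/\varepsilon)$.

**Remark 5.3.** No matrix of rank $r=o(d)$ is even $(O(1),2)$-HW. Indeed, each entry of $\Sigma\Sigma^\top$ is a quadratic form with $\|Q\|_F=\sqrt d$. So the HW property gives $\mathbb E\|\Sigma\Sigma^\top\|_F^2=O(d^3)$. On the other hand, $\mathbb E\|\Sigma\Sigma^\top\|_F^2\ge\mathbb E\|\Sigma\|_F^4/r=\Omega(d^4/r)$.

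## 6 Applications

Both applications use the fast matrices only through (2). Rectangular HW matrices are taken as submatrices of those in Theorem 4.8.

- Section 6.1 treats tensor products.
- Section 6.2 treats adaptive queries.

### 6.1 Fast Sketches for Tensor Products

We identify $u\otimes v$ with $uv^\top$. A random linear map $S$ is an *$(\varepsilon,\delta)$-JL transform* if $\Pr[|\|S(X)\|_2^2-1|>\varepsilon]\le\delta$ for every fixed $X$ with $\|X\|_F=1$.

**Theorem 6.1** (Formal version of Theorem 2.4). *Let $\varepsilon,\delta\in(0,1)$, $p:=\log(10/\delta)$ and $m:=\lceil C(\varepsilon^{-2}p+\varepsilon^{-1}p^2)\rceil$. Let $A,B\in\mathbb R^{m\times d}$ be independent matrices from Theorem 4.8 with $t=4m$, and let $a_k,b_k$ be their rows.*

1. *The map $\Phi(X):=m^{-1/2}(a_k^\top Xb_k)_{k\in[m]}$ is an $(\varepsilon,\delta)$-JL transform on $\mathbb R^{d\times d}$. It can be applied to $u\otimes v$ in time $\widetilde O(d+m)$.*
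2. *There is an $(\varepsilon,\delta)$-JL transform on $\mathbb R^{d\times d}$ with $O(\varepsilon^{-2}p)$ rows that can be applied to $u\otimes v$ in time*
$$\widetilde O\big(\min\{d,\ \varepsilon^{-1}p\,(\operatorname{nnz}(u)+\operatorname{nnz}(v))\}+m\big).$$

*Proof.* **Part 1.** Up to scaling, $\Phi(u\otimes v)$ is the entrywise product of $Au$ and $Bv$. This gives the running time.

Fix $X$ with $\|X\|_F=1$, and put $w_k:=\|Xb_k\|_2^2$. For $|J|=j$, the sum $\sum_{k\in J}w_k$ is a quadratic form in $B$. It has trace $j$, Frobenius norm at most $\sqrt j$, and spectral norm at most $1$.

Apply (2) with $q=p+3j\log(em/j)\le4m$, and take a union bound over all nonempty $J$. Except with probability $e^{-p}$, the $j$-th largest $w_k$ is at most $C(\log(em/j)+p/j)$ for every $j$. Consequently,

$$\max_kw_k\le C(p+\log m),\qquad\sum_kw_k^2\le C(m+p^2).$$

Taking $J=[m]$ and $q=p$ also gives $|\sum_kw_k-m|\le C\sqrt{pm}$, except with probability $e^{-p}$.

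Condition on such a $B$. Then $m\|\Phi(X)\|_2^2$ is a quadratic form in $A$ whose nonzero eigenvalues are the nonzero $w_k$. By (2), except with probability $e^{-p}$,

$$|\|\Phi(X)\|_2^2-1|\le C\Big(\sqrt{\frac pm}+\frac{p^2+p\log m}m\Big).$$

Since $\log m\le p+\sqrt{m/p}$, the right side is at most $\varepsilon$.

**Part 2.** Follow $\Phi$ by $n^{-1/2}\Sigma$, where $n=\lceil C\varepsilon^{-2}p\rceil$ and $\Sigma\in\mathbb R^{n\times m}$ is an independent $(C,p)$-HW matrix. For a unit vector $y$, the form $\|\Sigma y\|_2^2/n$ has trace $1$, Frobenius norm $n^{-1/2}$ and spectral norm $1/n$. By (2), this step has distortion at most $\varepsilon$, except with probability $e^{-p}$.

For sparse inputs, first replace $X$ by $GXG'^\top$, where $G$ and $G'$ are independent sparse embeddings [KN14, CJN18]. Each has $O(\varepsilon^{-2}p)$ rows and $O(\varepsilon^{-1}p)$ nonzeros per column. Each satisfies $\big\|\|Gx\|_2^2-1\big\|_{L_p}\le\varepsilon$ for unit $x$. By the triangle inequality over columns, and then over rows, each preserves the squared Frobenius norm up to a factor $1\pm e\varepsilon$, except with probability $e^{-p}$.

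The total failure probability is at most $6e^{-p}\le\delta$. Rescaling $\varepsilon$ by a constant finishes the proof. □

**Remark 6.2.** When $\log(1/\delta)=O(1/\varepsilon)$, Part 2 attains the dimension stated in [SXZ, Theorem 4.10], and its running time up to logarithmic factors. It does not attain the stated column sparsity. Our HW matrices have real entries, and we leave open whether Theorem 4.8 can hold with entries in $\{\pm1\}$.

### 6.2 Robust Sketches in One Multiplication

To withstand adaptive queries, [SXZ, Lemma 4.12] keeps more than $d$ independent sketches and applies each of them to every data point. The blocks of a single HW matrix can replace these sketches. For distance estimation, a comparable running time was obtained in [CN22] by a different argument.

**Corollary 6.3.** *Let $k\ge d$, $\varepsilon\in(0,1)$ and $n:=\lceil C\varepsilon^{-2}\rceil$. Let $\Sigma\in\mathbb R^{kn\times d}$ come from Theorem 4.8 with $t=4k$. Split $\Sigma/\sqrt n$ into blocks $S_1,\dots,S_k$ of $n$ rows each. With probability at least $1-e^{-k}$, every unit vector $x$ satisfies $|\|S_ix\|_2^2-1|\le\varepsilon$ for at least $0.95k$ indices $i$. All $k$ sketches of $x$ can be computed together in time $\widetilde O(\varepsilon^{-2}k)$.*

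*Proof.* Fix $\xi\in\{\pm1\}^k$ and a unit vector $x$. The sum $\sum_i\xi_i(\|S_ix\|_2^2-1)$ equals $\langle\Sigma,Q\Sigma\rangle-\operatorname{tr}[Q]$ for an operator with $\|Q\|_F=\sqrt{k/n}$ and $\|Q\|=1/n$. By (2), its magnitude is at most $Ck/\sqrt n$, except with probability $e^{-4k}$.

Take a union bound over all $\xi$ and over a $1/4$-net of the sphere of size at most $9^d$. There are at most $2^k9^d\le e^{3k}$ pairs. For each $\xi$, the sum is a quadratic form in $x$, so the bound extends to the whole sphere at the cost of a factor of two.

Maximizing over $\xi$ gives $\sum_i|\|S_ix\|_2^2-1|\le0.05\,\varepsilon k$ for all unit $x$. So at most $0.05k$ terms exceed $\varepsilon$. □

## References

[AC09] N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 2009.

[Ada15] R. Adamczak. A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.*, 2015.

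[AKK+20] T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020. arXiv:1909.01410.

[AL09] N. Ailon and E. Liberty. Fast dimension reduction using Rademacher series on dual BCH codes. *Discrete Comput. Geom.*, 2009.

[AR14] N. Ailon and H. Rauhut. Fast and RIP-optimal transforms. *Discrete Comput. Geom.*, 2014.

[BKW21] S. Bamberger, F. Krahmer and R. Ward. Johnson–Lindenstrauss embeddings with Kronecker structure. arXiv:2106.13349, 2021.

[Chi26] R. Chiclana. Randomly permuted orthogonal products and fast dimension reduction. arXiv:2608.18557, 2026.

[CJN18] M. Cohen, T. S. Jayram and J. Nelson. Simple analyses of the sparse Johnson–Lindenstrauss transform. *SOSA*, 2018.

[CN22] Y. Cherapanamjeri and J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. *STOC*, 2022.

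[HW71] D. Hanson and F. Wright. A bound on tail probabilities for quadratic forms in independent random variables. *Ann. Math. Statist.*, 1971.

[JPS+22] V. Jain, N. Pillai, A. Sah, M. Sawhney and A. Smith. Fast and memory-optimal dimension reduction using Kac's walk. *Ann. Appl. Probab.*, 2022.

[KN14] D. Kane and J. Nelson. Sparser Johnson–Lindenstrauss transforms. *J. ACM*, 2014.

[KW11] F. Krahmer and R. Ward. New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. *SIAM J. Math. Anal.*, 2011.

[Mas03] D. Maslen. The eigenvalues of Kac's master equation. *Math. Z.*, 2003.

[Pag13] R. Pagh. Compressed matrix multiplication. *ACM Trans. Comput. Theory*, 2013.

[PR93] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.

[RV08] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.

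[RV13] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.

[SXZ] Z. Song, Z. Xu and L. Zhang. Faster iterative algorithm via efficient, robust and low-dimensional inner product search data structure. Manuscript.

[VZ25] V. Vaikuntanathan and O. Zamir. Improving algorithmic efficiency using cryptography. Preprint, 2025.

[War68] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
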